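# Convergence and divergence of the multiplicative iterative algorithm for convex box-constrained penalized likelihood image restoration

Claude

*Autonomous unpublished manuscript*

Abstract—**Restoring a blurred and noisy image within its dynamic range is a large optimization problem with box constraints. The box-constrained multiplicative iterative (BCMI) algorithm of Chan and Ma handles it by pixel-wise updates, but their proof that the iterates converge requires a discrete set of stationary points. We remove this requirement for convex problems. With Armijo's line search, the whole BCMI sequence converges to a minimizer for every continuously differentiable convex penalty, under the Gaussian, Poisson and smoothed salt-and-pepper noise models. Uniqueness, strict complementarity, a Lipschitz gradient and a Łojasiewicz inequality are not needed. The theorem extends to concave log-likelihoods whose derivatives satisfy a square-Dini condition and are split compatibly. If the gradient is locally Lipschitz, the objective errors are summable and are o(1/k). The square-Dini condition cannot simply be dropped: we construct a continuously differentiable convex problem with ten pixels on which BCMI does not converge.**

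Keywords: Box constraints, convex penalty, multiplicative iterative algorithm, split-gradient method, convergence of iterates, counterexample.

## I. Introduction

Penalized likelihood (PL) methods restore an image by balancing a statistical model of the blur and noise against a penalty. Multiplicative algorithms, such as the split-gradient method [2] and the multiplicative iterative (MI) algorithm [3], suit this task because they preserve positivity and solve no linear systems. Chan and Ma [1] extended the MI algorithm to pixel values in $[0,b]$.

The convergence theorem of [1] states that the resulting BCMI sequence has stationary limit points, and that it converges to a Karush-Kuhn-Tucker (KKT) point if the stationary points at the limiting objective value form a discrete set. For a convex problem, a discrete solution set is a single point. The theorem therefore leaves convergence open when, for example, a singular blur and a penalty that is not strictly convex give many solutions.

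Convergence without uniqueness has been studied for many related methods, but each of the available approaches has a limitation here.

(i) Arguments based on a fixed divergence cover the unpenalized EM algorithm [4], the multiplicative schemes of [5] and Bregman gradient methods [6]. A recent variant attains an $O(1/k)$ objective rate for Poisson data with a convex penalty, at the price of a proximal subproblem in each iteration [7]. In BCMI, however, each pixel has its own denominator, which changes with the whole image.

(ii) Variable metric theory [8], [9], [10] allows a changing scaling. It requires the scaling matrices to be uniformly positive definite and imposes a summability condition on them. The BCMI scaling degenerates at the boundary and is discontinuous.

(iii) The recent results [11], [12] allow boundary limits and nonconvex objectives. They concern a fixed Bregman kernel and rest on Kurdyka-Łojasiewicz type inequalities, which a smooth convex function need not satisfy [13].

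Our main result, Theorem 2, shows that BCMI with Armijo's rule converges to a minimizer for every continuously differentiable convex penalty. Apart from a compact level set and positive denominators, its remaining hypotheses concern only the likelihood. They hold for all three noise models of [1]. To our knowledge, this is the first such theorem for a split-gradient iteration whose scaling is neither truncated nor forced to settle. Theorem 3 adds rates under further smoothness. Theorem 4 shows that convexity and continuous differentiability alone are not enough.

The main observation is that the change in a denominator is controlled by the gradient at the same pixel and by the objective error, however rough the derivative of the penalty may be. We combine it with known tools: the Kullback-Leibler distance as a Lyapunov function [4], [5], quasi-Fejér inequalities [8], and a connectedness argument from affine scaling [14], [15]. In the example we prescribe the trajectory first and interpolate a convex function afterwards, in the spirit of [16].

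Section II recalls the algorithm, and Section III proves the convergence theorems. Section IV applies them to the three noise models. Section V gives the divergent example, and Section VI concludes.

## II. The method

Let $A=(a_{ji})$ be a nonnegative blurring matrix with rows $A_j$. Put $\mu_j=A_jx$ and $\Omega=[0,b]^n$. The PL problem is

$$\min_{x\in\Omega}\ \Phi(x)=-\sum_j l_j(\mu_j)+\lambda\mathcal J(x), \tag{1}$$

where $l_j$ is the log-likelihood of the $j$th observation, $\mathcal J$ is the penalty and $\lambda\ge0$. We write $\Phi'$ for the gradient and $\Phi_i'$ for its components. A point of $\Omega$ is a KKT point if $\Phi_i'=0$ when $0<x_i<b$, $\Phi_i'\ge0$ when $x_i=0$, and $\Phi_i'\le0$ when $x_i=b$.

Let $[c]^+=\max\{c,0\}$. Split $l_j'=p_j-q_j$, where $p_j$ and $q_j$ are continuous and are nonnegative for $\mu\ge0$. The *canonical split* is $p_j=[l_j']^+$, $q_j=[-l_j']^+$. For a fixed $\varepsilon\ge0$, define

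$$\delta_{1i}=\varepsilon+\sum_j a_{ji}p_j(\mu_j)+[-\lambda\mathcal J_i']^+,\qquad \delta_{2i}=\varepsilon+\sum_j a_{ji}q_j(\mu_j)+[\lambda\mathcal J_i']^+. \tag{2}$$

Then $\Phi_i'=\delta_{2i}-\delta_{1i}$. The BCMI direction is $d_i=-s_i\Phi_i'$. For $0<x_i<b$ the scaling is

$$s_i=\begin{cases}x_i/\delta_{2i}&\text{if }x_i\delta_{1i}/\delta_{2i}\le b\quad(\text{regular rule}),\\ (b-x_i)/\delta_{1i}&\text{otherwise}\quad(\text{reflected rule}).\end{cases} \tag{3}$$

A pixel at a bound has $s_i=0$ if it satisfies its KKT condition. Otherwise it is restarted with

$$s_i=\min\{0.02b/\delta_{2i},\,b/|\Phi_i'|\}\ \text{ if }x_i=0,\qquad s_i=\min\{0.02b/\delta_{1i},\,b/|\Phi_i'|\}\ \text{ if }x_i=b. \tag{4}$$

Start from $x^0\in(0,b)^n$ with $\Phi(x^0)<\infty$, and let a superscript $k$ denote evaluation at $x^k$. Put

$$g^k=\Phi'(x^k),\qquad G_k=\Big(\sum_i s_i^k(g_i^k)^2\Big)^{1/2},$$

so that $(g^k)^\top d^k=-G_k^2$. For fixed $\xi,\rho\in(0,1)$, the next iterate is $x^{k+1}=x^k+\omega_kd^k$, where $\omega_k$ is the largest $\omega\in\{1,\rho,\rho^2,\dots\}$ such that

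$$\Phi(x^k+\omega d^k)\le\Phi(x^k)-\xi\omega G_k^2. \tag{5}$$

This is Armijo's rule in the form used in the proofs of [1]. The summary in [1, Fig. 1] also accepts a full step that gives any decrease at all. We do not analyze that shortcut.

## III. Convergence properties

We first identify the limit points, then prove convergence of the whole sequence, and finally derive rates. The letters $c$ and $C$ denote positive constants that do not depend on $k$.

*Property A:*

1) $\mathcal J$ is continuously differentiable on an open convex set containing $\Omega$, and each $l_j$ is continuously differentiable on an open interval. We set $\Phi=+\infty$ outside the open convex set $\mathcal O$ on which all its terms are defined.
2) The level set $\mathcal L=\{x\in\Omega:\Phi(x)\le\Phi(x^0)\}$ is compact, and all $\delta_{1i},\delta_{2i}$ are positive on it.

The positivity is automatic if $\varepsilon>0$. Unlike its counterpart in [1], Property A admits the logarithmic singularity of the Poisson likelihood. Put $\Delta_k=\Phi(x^k)-\Phi(x^{k+1})$.

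**Lemma 1:** Under Property A, the BCMI sequence is well defined and stays in $\mathcal L$. Moreover,

$$c\min\{x_i^k,b-x_i^k\}\le s_i^k\le C,\qquad \Delta_k\ge\xi\omega_kG_k^2,\qquad \|x^{k+1}-x^k\|^2\le C\Delta_k. \tag{6}$$

We have $\sum_k\Delta_k<\infty$ and $G_k\to0$. Each pixel is either zero for all large $k$ or positive for all large $k$.

*Proof:* The regular rule gives $x_i+d_i=x_i\delta_{1i}/\delta_{2i}\in(0,b]$. The reflected rule gives $x_i+d_i=b-(b-x_i)\delta_{2i}/\delta_{1i}\in(x_i,b)$. A restart moves a pixel inward by at most $b$. Hence all trial points lie in $\Omega$.

If $G_k=0$ then $d^k=0$, and otherwise (5) holds for small $\omega$. The sequence is therefore well defined and stays in $\mathcal L$. On $\mathcal L$ the functions (2) are bounded above and away from zero. This and (5) give (6). The sum of the $\Delta_k$ telescopes, so it is finite and the steps tend to zero.

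If $\omega_k$ is below a fixed threshold, the trial step $\omega_k/\rho$ was rejected, and its segment lies in a fixed compact neighborhood of $\mathcal L$ in $\mathcal O$. The mean value theorem then gives a point $\zeta^k$ with

$$(1-\xi)G_k^2<(\Phi'(\zeta^k)-g^k)^\top d^k,\qquad \|\zeta^k-x^k\|\le\omega_k\|d^k\|/\rho. \tag{7}$$

Suppose $G_k\ge c$ along a subsequence. Then $\omega_k\to0$ along it by (6). The directions are bounded, so (7) contradicts the uniform continuity of $\Phi'$. Thus $G_k\to0$.

Finally, a positive pixel can become zero only by a jump from $b$. Such jumps occur only finitely often. ■

Let $\Gamma$ be the set of $x\in\mathcal L$ such that $\Phi_i'(x)=0$ whenever $0<x_i<b$. The next theorem includes the discrete case treated in [1]. Since (3) is discontinuous, we give a direct proof. The convex case adapts an argument of [14], [15].

**Theorem 1:** Under Property A, every limit point of $\{x^k\}$ lies in $\Gamma$.

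1) If some limit point is isolated in $\{x\in\Gamma:\Phi(x)=\lim_k\Phi(x^k)\}$, then $x^k$ converges to a KKT point.
2) If $\Phi$ is convex, then $g^k$ converges and every limit point solves (1).

*Proof:* The first assertion follows from $G_k\to0$ and the lower bound on $s_i^k$. The set $X$ of limit points is connected, because the sequence is bounded and its steps tend to zero [17, Theorem 28.1]. In case 1), $X$ is therefore a single point.

In case 2), let $x,x'\in\Gamma$ have the same pixels equal to $0$ and the same pixels equal to $b$. Then

$$\Phi'(x)^\top(x'-x)=\Phi'(x')^\top(x-x')=0,$$

and convexity gives $\Phi(x)=\Phi(x')$. Thus $x'$, like $x$, minimizes $z\mapsto\Phi(z)-\Phi'(x)^\top z$ on the open set $\mathcal O$. It follows that $\Phi'(x')=\Phi'(x)$. Hence $\Phi'$ takes at most $3^n$ values on $\Gamma$, and it is constant on the connected set $X$.

In both cases $g^k$ has a limit $\bar g$. Suppose $\bar g_i<0$. By (3) and (4), $x_i^k$ is eventually positive and nondecreasing. Every $x\in X$ then has $x_i>0$, and so $x_i=b$ because $x\in\Gamma$. In the same way, $\bar g_i>0$ forces $x_i=0$. Thus $X$ consists of KKT points, which are minimizers in the convex case. ■

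Theorem 1 still allows the sequence to wander along the solution set. The following property will exclude this.

*Property B:*

1) $\mathcal J$ is convex and each $l_j$ is concave.
2) There is a nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ such that, for all $j$ and $\mu,\nu\in A_j\mathcal L$,
$$|l_j'(\mu)-l_j'(\nu)|\le\theta(|\mu-\nu|),\qquad \int_0^1\frac{\theta(r)^2}{r}\,dr<\infty.$$
3) For all $j$ and $\mu,\nu\in A_j\mathcal L$, we have $|q_j(\mu)-q_j(\nu)|\le C|l_j'(\mu)-l_j'(\nu)|$.

Condition 2) is the square-Dini condition. It admits every Hölder modulus, and also $|\log r|^{-\alpha}$ near zero for $\alpha>1/2$. Condition 3), the compatibility of the split, always holds for the canonical split. No modulus of continuity is imposed on $\mathcal J'$.

Put $e(x)=\Phi(x)-\min_\Omega\Phi$, $e_k=e(x^k)$ and $\Theta(r)=\theta(\sqrt r)+r^{1/4}$.

**Lemma 2:** Assume Properties A and B, and let $\bar x$ solve (1). For all $x\in\mathcal L$ and all $i$,

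$$|\delta_{2i}(x)-\delta_{2i}(\bar x)|\le|\Phi_i'(x)-\Phi_i'(\bar x)|+C\,\Theta(e(x)). \tag{8}$$

*Proof:* Let $\bar\mu_j=A_j\bar x$ and $t_j=|l_j'(\mu_j)-l_j'(\bar\mu_j)|$. Define

$$D_j=\int_{\bar\mu_j}^{\mu_j}\big(l_j'(\bar\mu_j)-l_j'(u)\big)\,du\ge0.$$

Since $\mathcal J$ is convex and $\Phi'(\bar x)^\top(x-\bar x)\ge0$, we have $\sum_jD_j\le e(x)$.

Fix $r>0$. If $|\mu_j-\bar\mu_j|\le r$, then $t_j\le\theta(r)$. Otherwise the integrand, which has constant sign, has modulus at least $t_j-\theta(r)$ on the subinterval of length $r$ next to $\mu_j$. In both cases

$$t_j\le\theta(r)+e(x)/r.$$

Take $r=\sqrt{e(x)}$, or let $r\to0$ if $e(x)=0$. As $e$ is bounded on $\mathcal L$, we get $t_j\le C\Theta(e(x))$.

Now eliminate the penalty from (2):

$$\delta_{2i}=\varepsilon+\sum_ja_{ji}q_j(\mu_j)+\Big[\Phi_i'+\sum_ja_{ji}l_j'(\mu_j)\Big]^+.$$

The map $[\cdot]^+$ is 1-Lipschitz, so condition 3) gives (8). ■

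We can now prove the main result.

**Theorem 2:** Under Properties A and B, the BCMI sequence converges to a solution of (1), and $\sum_k\omega_ke_k<\infty$.

*Proof:* If some $e_k=0$, then $d^k=0$ and the sequence is constant from then on. Assume therefore that all $e_k>0$. By Theorem 1, choose a limit point $\bar x$ that solves (1), with $g^k\to\bar g=\Phi'(\bar x)$. Let $I=\{i:\bar g_i=0\}$.

*Step 1: pixels outside $I$.* For $i\notin I$, the sequence $x_i^k$ is eventually monotone, so it converges to $\bar x_i\in\{0,b\}$. By (6), for large $k$,

$$\sigma_k:=\omega_k\sum_{i\notin I}|g_i^k|\,|x_i^k-\bar x_i|\le C\sum_{i\notin I}|x_i^{k+1}-x_i^k|.$$

Hence $\sum_k\sigma_k<\infty$. Convexity gives $(g^k)^\top(x^k-\bar x)\ge e_k$, and so

$$\omega_k\sum_{i\in I}g_i^k(x_i^k-\bar x_i)\ge\omega_ke_k-\sigma_k. \tag{9}$$

*Step 2: a local Lyapunov function.* Put $\bar\delta_i=\delta_{2i}(\bar x)$ and

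$$V(x)=\sum_{i\in I}\bar\delta_i\Big(x_i-\bar x_i-\bar x_i\log\frac{x_i}{\bar x_i}\Big),$$

where the bracket means $x_i$ if $\bar x_i=0$. On $\Omega$ we have $V\ge0$, and $V(x)\to0$ exactly when $x_i\to\bar x_i$ for all $i\in I$.

Let $\eta>0$ be smaller than half of every positive number among the $\bar x_i$ and $b-\bar x_i$. Define

$$U=\{x\in\Omega:|x_i-\bar x_i|<\eta\text{ for all }i\in I\}.$$

There is $v_0>0$ such that $V(x)<v_0$ implies $x\in U$. For $x\in U$ and $i\in I$ we have $|x_i-\bar x_i|\le x_i$. Also, $x_i=0$ implies $\bar x_i=0$, and $b-x_i<\eta$ implies $\bar x_i=b$.

Let $k$ be large with $x^k\in U$. The steps tend to zero, and $V$ is linear in the pixels with $\bar x_i=0$. Taylor's formula and (6) therefore give

$$V(x^{k+1})\le V(x^k)+\omega_k\sum_{i\in I}V_i'(x^k)d_i^k+C\Delta_k. \tag{10}$$

*Step 3: the three kinds of update.* Omit the index $k$. For $i\in I$ put

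$$R_i=V_i'(x)d_i+g_i(x_i-\bar x_i).$$

If $x_i\in\{0,b\}$, then $x_i=\bar x_i$. At $b$ we have $V_i'=0$. At $0$ we have $d_i=0$ for large $k$, by the last assertion of Lemma 1. Thus $R_i=0$.

Under the regular rule, Lemma 2 and $\bar g_i=0$ give

$$R_i=\frac{\delta_{2i}-\bar\delta_i}{\delta_{2i}}\,g_i(x_i-\bar x_i)\le s_i|g_i|\,|\delta_{2i}-\bar\delta_i|\le G^2+CG\,\Theta(e).$$

Under the reflected rule, $g_i<0$ and $u:=b-x_i<x_i|g_i|/\delta_{2i}\le C|g_i|$. Since $g_i^k\to0$, we have $u<\eta$ for large $k$, and so $\bar x_i=b$. Then $V_i'd_i\le0$ and $R_i\le u|g_i|$. Since $s_i=u/\delta_{1i}$,

$$(u|g_i|)^3\le C(ug_i^2)^2\le CG^4.$$

Thus $R_i\le CG^{4/3}$ in this case.

Write $G^{4/3}=e^{1/3}(G^2e^{-1/2})^{2/3}$, and note that $e^{-1/2}\le\Theta(e)^2/e$. Applying Young's inequality to this term and to $G\Theta(e)$, we obtain

$$\sum_{i\in I}R_i\le\frac e2+CG^2\Big(1+\frac{\Theta(e)^2}{e}\Big).$$

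Combine this with (6), (9) and (10). There is $k_0$ such that, whenever $k\ge k_0$ and $x^k\in U$,

$$V(x^{k+1})\le V(x^k)-\tfrac12\omega_ke_k+r_k,\qquad r_k=\sigma_k+C\Delta_k\Big(1+\frac{\Theta(e_k)^2}{e_k}\Big). \tag{11}$$

*Step 4: summation.* The indices with $2^{-m-1}<e_k\le2^{-m}$ are consecutive, and their $\Delta_k$ sum to at most $2^{-m}$. They contribute at most $2\Theta(2^{-m})^2$ to $\sum_k\Delta_k\Theta(e_k)^2/e_k$. The square-Dini condition gives $\sum_{m\ge0}\Theta(2^{-m})^2<\infty$. Hence $\sum_kr_k<\infty$, where the sum runs over all $k$, whether or not $x^k\in U$.

Let $0<v\le v_0$. Since $\bar x$ is a limit point, there is $K\ge k_0$ with $V(x^K)+\sum_{k\ge K}r_k<v$. By induction from (11), $V(x^k)<v$ and $x^k\in U$ for all $k\ge K$. As $v$ is arbitrary, $V(x^k)\to0$. Together with Step 1, this gives $x^k\to\bar x$. Summing (11) gives $\sum_k\omega_ke_k<\infty$. ■

The same proofs apply when $b=\infty$, where only the regular rule occurs. Theorem 2 thus also covers the positively constrained MI algorithm with Armijo's rule. We next turn to the speed of convergence.

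**Theorem 3:** Assume Properties A and B, let $\Phi'$ be locally Lipschitz, and let $\bar x=\lim x^k$. Then $\sum_ke_k<\infty$ and $e_k=o(1/k)$. If also $e(x)\ge c\|x-\bar x\|^2$ on $\mathcal L$, the following hold.

1) $e_k=O(k^{-2})$ and $\|x^k-\bar x\|=O(k^{-1})$.
2) If $\Phi_i'(\bar x)\ne0$ whenever $\bar x_i\in\{0,b\}$, then $e_k$ decays geometrically.
3) If $\bar x_i=\Phi_i'(\bar x)=0$ for a pixel that is not eventually zero, then $\sum_k\sqrt{e_k}=\infty$. In this case the exponent 2 cannot be increased.

*Proof:* For small $\omega_k$, (7) gives $(1-\xi)G_k^2<C\omega_kG_k^2$. Hence $\inf_k\omega_k>0$. By Theorem 2 the nonincreasing sequence $e_k$ is summable, so $ke_k\to0$.

For 1) and 2) we may assume that all $e_k>0$. Let $B=\{i:\bar x_i\in\{0,b\}\}$. For large $k$, convexity, the Cauchy-Schwarz inequality and (6) give

$$e_k^2\le G_k^2\sum_{i:\,x_i^k\ne\bar x_i}\frac{(x_i^k-\bar x_i)^2}{s_i^k}\le C\Delta_k\Big(\|x^k-\bar x\|^2+\sum_{i\in B}|x_i^k-\bar x_i|\Big).$$

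The last bracket is at most $C\sqrt{e_k}$. Thus $\Delta_k\ge ce_k^{3/2}$, and so $e_{k+1}^{-1/2}-e_k^{-1/2}\ge c/2$. This proves 1).

In case 2), the sum over $B$ is at most $C\,\Phi'(\bar x)^\top(x^k-\bar x)\le Ce_k$. Hence $\Delta_k\ge ce_k$.

In case 3), for large $k$ we have $x_i^{k+1}=x_i^k(1-\omega_kg_i^k/\delta_{2i}^k)>0$ and $|g_i^k|\le C\sqrt{e_k}$. If $\sum_k\sqrt{e_k}$ were finite, the infinite product would have a positive limit. This contradicts $\bar x_i=0$. ■

## IV. Box-constrained image restoration with convex penalties

We now check Properties A and B for the noise models and splits of [1]. Let $\varepsilon>0$, and let $\mathcal J$ be convex and continuously differentiable on an open convex set containing $\Omega$. If $l_j''$ is continuous and negative and $q_j$ is locally Lipschitz, then conditions 2) and 3) of Property B hold on every compact interval.

### A. Gaussian noise

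Here $l_j=-\frac12(y_j-\mu)^2$, with $p_j=[y_j]^+$ and $q_j=\mu+[-y_j]^+$. For $y_j\ge0$ this is the split of [1]. Since $l_j''=-1$, both properties hold.

### B. Poisson noise

Here $l_j=y_j\log\mu-\mu$, with $p_j=y_j/\mu$ and $q_j=1$. If $y_j=0$, we take $l_j=-\mu$ on the whole line and $p_j=0$. If $y_j>0$, then $\Phi\to\infty$ in $\Omega$ as $\mu_j\to0$. Hence $\mathcal L$ is compact and $l_j'$ is Lipschitz on $A_j\mathcal L$. Condition 3) is trivial because $q_j$ is constant.

### C. Salt-and-pepper noise

Here $l_j=-\sqrt{(y_j-\mu)^2+\gamma}$ with $\gamma>0$ and $y_j\ge0$. The split is $p_j=y_j/|l_j|$, $q_j=\mu/|l_j|$. These functions are smooth and $l_j''=-\gamma/|l_j|^3<0$, so both properties hold.

**Corollary 1:** For each of these models, let $A$ be nonnegative, $\lambda\ge0$, and $\varepsilon$ and $\mathcal J$ as above. Then BCMI converges to a solution of (1) from every $x^0\in(0,b)^n$ with $\Phi(x^0)<\infty$.

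More can be said for the smoothed total variation (TV) penalty

$$\mathcal J(x)=\sum_j\sqrt{(R_jx)^2+(C_jx)^2+\beta},\qquad\beta>0,$$

where $R_jx$ and $C_jx$ are the row and column differences. The null space of its Hessian contains only constant images. Suppose that $\lambda>0$ and that $A_j\ne0$ for some $j$ with $l_j''<0$. The data term then has positive curvature along constant images. Hence $\Phi$ is strongly convex on $\mathcal L$, and the growth hypothesis of Theorem 3 holds. The objective error is therefore $O(k^{-2})$, and it decays geometrically under strict complementarity.

## V. A divergent example

This section shows that Theorem 2 becomes false if condition 2) of Property B is deleted and all its other hypotheses are kept. We first build a path in five dimensions and then realize it as a BCMI sequence. The auxiliary symbols of this section are independent of those used earlier.

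For $z\in(0,1)^5$ put $t_i=\operatorname{logit}z_i=\log(z_i/(1-z_i))$. An *arc* with data $c\in\mathbb R^5\setminus\{0\}$ and weights $w\in[3/4,5/4]^5$ is a curve $z(\tau)$, $0\le\tau\le1$, with

$$\dot t_i=-w_ic_i,\qquad\text{that is,}\qquad \dot z_i=-w_ic_iz_i(1-z_i).$$

Its *cut* is the affine function $L(z)=c^\top(z-z(1))$. Along its own arc, the cut decreases strictly to zero. Define the compact sets

$$\Sigma(a,h)=\{z:\ 0\le z_1=z_2\le a,\ \ 0\le t_3\le h,\ \ 0\le t_4=t_5\le1\}.$$

The set $\Sigma=\Sigma(0,0)$ is a segment.

**Lemma 3:** There is an infinite chain of arcs, each starting where the preceding one ends, with these properties.

1) The weights tend to $(1,\dots,1)$.
2) Each cut is nonpositive on all later arcs and on $\Sigma$.
3) The arcs approach $\Sigma$ uniformly, and their starting points accumulate at both ends of $\Sigma$.

*Proof:* We work in rounds. Round $j\ge1$ has $h=4^{-j}$ and starts at a point with

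$$z_1=z_2=a\in(0,10^{-4}h^4],\qquad t_3=h,\qquad t_4=t_5\in\{0,1\}.$$

It ends at a point of the same form, with $h'=h/4$, a smaller $a'$, and the other value of $t_4=t_5$. Each round has three phases. Unspecified entries of $c$ are $0$, and unspecified weights are $1$. The induction hypothesis is that all cuts from Phases 1 and 2 of earlier rounds are negative on $\Sigma(a,h)$.

A *shake* of two coordinates with amplitude $\alpha$ is an even number of arcs on which their entries of $c$ alternate between $(\alpha,-\alpha)$ and $(-\alpha,\alpha)$. Give the falling coordinate weight $1+h$ and the rising one weight $1-h$. Both logits then drift at the rate $-\alpha h$, apart from an oscillation of size at most $\alpha$ that vanishes after every second arc. Exchanging the weights reverses the drift.

Choose $0<\alpha\le h^3/240$ such that $N=1/(\alpha h)$ is an even integer. Take it so small that the cuts in the induction hypothesis are negative within distance $\alpha$ of $\Sigma(a,h)$. Put $a'=\min\{a/256,\alpha^2\}$, and define $u_0<\dots<u_N$ backward by

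$$u_N=a',\qquad \operatorname{logit}u_{m-1}=\operatorname{logit}u_m-\alpha^2/u_m.$$

Finally, choose $0<\gamma\le\alpha$ such that $(\operatorname{logit}a-\operatorname{logit}u_0)/(\gamma h)$ is an even integer. The phases are as follows.

- *Phase 1.* Shake $(z_1,z_2)$ with amplitude $\gamma$ from $a$ down to $u_0$. On arc $m=0,1,\dots$ take $c_3=\beta_m=5\gamma\sqrt a\exp(-m\gamma h/2)$.
- *Phase 2.* Shake $(z_4,z_5)$ with amplitude $\alpha$ for $N$ arcs, so that $t_4=t_5$ reaches its other value. On arc $m=1,\dots,N$ take $c_1=c_2=-\alpha^2/u_m$ and $c_3=60\alpha^2/h$. On this arc $z_1=z_2$ rises from $u_{m-1}$ to $u_m$.
- *Phase 3.* Lower $t_3$ to $h/4$ by one arc with only $c_3\ne0$.

Phase 1 lowers $t_3$ by at most $\sum_m\beta_m\le20\sqrt a/h\le h/4$. Phase 2 lowers it by $60\alpha/h^2\le h/4$. Thus $t_3\ge h/2$ until Phase 3, every arc has $c_3>0$, and $z_3(1-z_3)\ge1/5$ throughout. The round stays within distance $\alpha$ of $\Sigma(a,h)$, so the earlier cuts of Phases 1 and 2 are negative on it. Every Phase 3 cut is nonpositive on all later arcs and on $\Sigma$, because $z_3$ decreases to $1/2$.

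Consider a new Phase 1 cut. On a later arc $m$ of the same phase we have $z_1,z_2\le2a\exp(-m\gamma h)$. The derivative of the cut along that arc is therefore at most

$$4\gamma^2a\exp(-m\gamma h)-\beta_m^2/5<0.$$

So the cut stays nonpositive to the end of Phase 1, where $z_1=z_2$. It depends only on $z_1-z_2$ and $z_3$, and it increases with $z_3$. Hence it is nonpositive on the rest of the round and negative on $\Sigma(a',h')$.

Now consider the cut of arc $m$ in Phase 2. In this phase, $z_4-z_5$ and its derivative both have modulus at most $\alpha/2$. On the later arcs of the phase, $\dot z_1=\dot z_2\ge u_m/2$, because $a'\le\alpha^2$. The derivative of the cut there is at most $-\alpha^2+\alpha^2/2<0$. The cut also decreases in Phase 3. On $\Sigma(a',h')$ its value is at most

$$2\alpha^2+\frac{\alpha^2}{2}-\frac{60\alpha^2}{h}\cdot\frac h{20}<0.$$

Since $\Sigma\subset\Sigma(a',h')\subset\Sigma(a,h)$, the induction is complete and 2) holds. Assertions 1) and 3) follow because $h$, $a$ and $\alpha$ tend to zero. ■

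To turn this chain into an objective, we use the following theorem of Azagra and Mudarra [18]. Let $K\subset\mathbb R^n$ be compact, and let $f:K\to\mathbb R$ and $g:K\to\mathbb R^n$ be continuous. Suppose that every *gap*

$$f(x')-f(x)-g(x)^\top(x'-x),\qquad x,x'\in K,$$

is nonnegative, and vanishes only if $g(x)=g(x')$. Then some continuously differentiable convex function on $\mathbb R^n$ has values $f$ and gradient $g$ on $K$.

**Theorem 4:** Let $n=10$, $b=\lambda=1$, $\varepsilon=1/4$ and

$$A=\frac12\begin{pmatrix}I_5&I_5\\I_5&I_5\end{pmatrix}.$$

For any $\xi,\rho\in(0,1)$ there are a concave $l\in C^1(\mathbb R)$, a convex $\mathcal J\in C^1(\mathbb R^{10})$ and a point $x^0\in(0,1)^{10}$ with the following property. With all $l_j=l$ and the canonical split, BCMI accepts every full step and its sequence does not converge.

*Proof:* *Step 1: sampling the chain.* Number the arcs of Lemma 3 by $m=1,2,\dots$, with data $c^m$, weights $w^m$ and cuts $L_m$. Let $\phi_m(s)=s+\kappa_ms^2$, where $\kappa_m>0$ is so small that

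$$1\le\phi_m'(L_m)<\min\{1+1/m,\ 1/\xi\}\quad\text{on arc }m.$$

Sample arc $m$ at $\tau=0,1/N_m,\dots,1-1/N_m$, and list all samples in order as $z^0,z^1,\dots$. For a sample $z^k$ from arc $m$, put

$$f_k=\frac{\phi_m(L_m(z^k))}{N_m}>0,\qquad v^k=\frac{\phi_m'(L_m(z^k))}{N_m}\,c^m,\qquad \delta_i^k=-\frac{v_i^kz_i^k(1-z_i^k)}{z_i^{k+1}-z_i^k},$$

with $\delta_i^k=1$ if $c_i^m=0$. If $c_i^m\ne0$, then $\delta_i^k-\phi_m'(L_m(z^k))/w_i^m\to0$ uniformly on the arc as $N_m\to\infty$. Thus, if the integers $N_m$ grow fast enough,

$$\delta_i^k\in[1/2,3],\qquad \delta_i^k\to1,\qquad f_k\to0,\qquad v^k\to0,\qquad\|v^k\|_\infty\le1/8.$$

We can also arrange that

$$f_k+(v^k)^\top(z^{k'}-z^k)<f_{k'}\quad(k'\ne k),\qquad f_k+(v^k)^\top(z-z^k)<0\quad(z\in\Sigma), \tag{12}$$

$$f_k-f_{k+1}>\xi\,(v^k)^\top(z^k-z^{k+1}). \tag{13}$$

To see this, let $z^k$ be sampled from arc $m$ and put $s=L_m(z^k)>0$. Within that arc, (12) follows from strict convexity of $\phi_m$. On later arcs and on $\Sigma$ we have $L_m\le0$, so the left side is at most $-\kappa_ms^2/N_m<0$. For the finitely many samples of earlier arcs, the left side is $O(1/N_m)$, while $f_{k'}>0$ is already fixed.

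For (13), put $s'=L_m(z^{k+1})\in[0,s)$. Then

$$\phi_m(s)-\phi_m(s')\ge s-s'>\xi\phi_m'(s)(s-s').$$

This proves (13) except at the last sample of the arc. There $s'=0$, and (13) holds once $N_{m+1}$ is large enough.

*Step 2: embedding in ten pixels.* For small offsets $\nu^k\in\mathbb R^5$, to be chosen in Step 3, put

$$x^k=(z^k+\nu^k,\ \mathbf 1-z^k+\nu^k),\qquad \widehat\Sigma=\{(z,\mathbf 1-z):z\in\Sigma\}.$$

Set $\delta_{i+5}^k=\delta_i^k$, and define $g^k\in\mathbb R^{10}$ by

$$x_i^{k+1}=x_i^k(1-g_i^k/\delta_i^k). \tag{14}$$

Assign the value $f_k$ and the gradient $g^k$ to $x^k$. Assign zero value and zero gradient to the points of $\widehat\Sigma$.

Suppose first that all offsets vanish. Then $g_i^k=v_i^k(1-z_i^k)$ and $g_{i+5}^k=-v_i^kz_i^k$, so $g_i^k-g_{i+5}^k=v_i^k$. By (12) and $f_k>0$, the gap between two distinct points is positive unless both lie in $\widehat\Sigma$. For each $k$, the set $\{x^j:j>k\}\cup\widehat\Sigma$ is compact. Hence the gaps between $x^k$ and this set, in either order, have a positive lower bound.

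Now allow offsets. Let $H$ be any continuously differentiable convex function with $0\le H'\le3$, and subtract from the assigned data the values and gradients of

$$F(x)=\sum_{j=1}^{10}H(A_jx-1/2).$$

We have $A_ix^k=A_{i+5}x^k=1/2+\nu_i^k$, and $A_jx=1/2$ on $\widehat\Sigma$. The gaps just considered therefore change by at most $C\sup_{j\ge k}(\|\nu^j\|+\epsilon_j)$. Here $\epsilon_j$ is the norm of the change in $g^j$ caused by the offsets, and $C$ does not depend on $H$.

Each $g^j$ depends continuously on $(\nu^j,\nu^{j+1})$ and on no other offset. We can thus choose positive tolerances $\eta_k\to0$, independent of $H$, such that $\|\nu^k\|_\infty\le\eta_k$ for all $k$ ensures the following:

- all these gaps stay positive after $F$ is subtracted;
- $x^k\in(0,1)^{10}$, $\|g^k\|_\infty<1/4$ and $g^k\to0$;
- $f_k-f_{k+1}>\xi(g^k)^\top(x^k-x^{k+1})$.

*Step 3: the likelihood and the penalty.* For $r>0$, let $M(r)$ be the minimum of $1$ and of those $\eta_k$ for which $\max_i|\delta_i^k-1|\ge r$. Only finitely many $k$ qualify, so $M$ is positive and nondecreasing. The function

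$$\psi(\delta)=\tfrac12\operatorname{sign}(\delta-1)\int_0^{|\delta-1|}M(r)\,dr,\qquad 1/2\le\delta\le3,$$

is continuous and strictly increasing, and $|\psi(\delta_i^k)|\le\eta_k$. Take $\nu_i^k=\psi(\delta_i^k)$. Let $H'=\psi^{-1}-1/4$, extended continuously by constants, and put $l(\mu)=-H(\mu-1/2)$. Then $F$ is the negative log-likelihood, $H'\ge1/4$, and $F_i'(x^k)=\delta_i^k-1/4$.

After $F$ is subtracted, the data are continuous on the compact set $\{x^k\}\cup\widehat\Sigma$. Two points of $\widehat\Sigma$ have zero gap and equal gradients. All other gaps between distinct points are positive. The extension theorem gives a convex $\mathcal J\in C^1(\mathbb R^{10})$ such that $\Phi=F+\mathcal J$ satisfies $\Phi(x^k)=f_k$ and $\Phi'(x^k)=g^k$.

We have $\mathcal J_i'(x^k)=g_i^k-\delta_i^k+1/4<0$, and $q_j=-l'$. Thus (2) gives $\delta_{2i}(x^k)=\delta_i^k$. By (14), $x_i^k\delta_{1i}/\delta_{2i}=x_i^{k+1}<1$, so the regular rule applies and the full step leads to $x^{k+1}$. This step satisfies (5) by Step 2. Hence $\{x^k\}$ is the BCMI sequence. By Lemma 3, both ends of $\widehat\Sigma$ are limit points of it. ■

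## VI. Conclusion

For convex PL restoration, the discreteness assumption of [1] can be replaced by conditions on the noise model alone. Under the Gaussian, Poisson and smoothed salt-and-pepper models, BCMI with Armijo's rule and $\varepsilon>0$ converges for every continuously differentiable convex penalty. For general concave log-likelihoods, Property A with a square-Dini derivative and a compatible split is sufficient, whereas a merely continuous derivative is not.

We have not determined the weakest modulus of continuity that guarantees convergence. The rates of Theorem 3 are asymptotic, and their dependence on the image size also remains open.
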